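\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lam}{\Lambda}
\newcommand{\tLam}{\tilde{\Lambda}}
\newcommand{\hLam}{\hat{\Lambda}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\Ra}{\mathrm{Ra}}

\title{Relaxation without a noise floor: on-the-fly parameter recovery in quadratic dissipative systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of finitely many parameters of a dissipative system with quadratic nonlinearity, in finite or infinite dimensions. The data are a fixed finite set of observations, corrupted by Gaussian white noise of size $\sigma$ and known covariance. Under a resolution condition of the kind used in continuous data assimilation, we construct an on-the-fly algorithm with no noise floor. For autonomous systems with a global attractor, it converges almost surely for every initial state and every $\sigma$ if and only if noise-free observations determine the parameters. Under an excitation condition, its error at time $T$ is $O(\sigma T^{-1/2}+T^{-2})$ while $T\le e^{c/\sigma^2}$, and $O(T^{-c/\log\log T})$ as $T\to\infty$. Over the class of systems whose external force may also be measured in noise, the rates $\sigma T^{-1/2}$ and $T^{-c/\log\log T}$ are optimal, the latter up to the value of $c$. One such system admits no algebraic rate at all. We verify the hypotheses for the viscosity of the forced 2D Navier--Stokes equations, and for the Rayleigh and Prandtl numbers of 2D convection with positive mean convective heat flux. For the two-layer Lorenz 96 model with a spatially homogeneous fast layer, the slow variables alone yield all damping and coupling coefficients at rate $T^{-1/2+\eta}$, for any $\eta>0$, provided that in time average the motion does not stop and no slow variable vanishes.
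\end{abstract}

\section{Introduction}

This article concerns the estimation of parameters of a dissipative system, as data arrive, from partial observations of one trajectory with unknown initial state. Martinez, Murri and Whitehead \cite{MMW} developed a general framework for two relaxation-based algorithms that address this problem. Their convergence theorems are finite-dimensional, use exact data, and require certain matrices generated by the algorithms to be invertible. They anticipate that with noisy data such results will hold up to the level of the noise, and that partial differential equations will have to be treated one at a time.

We show that noise need not limit the attainable accuracy, and that one theory covers finite and infinite dimensions. We work with quadratic systems under a resolution condition, (A1)--(A3) below, and with Gaussian white noise of known covariance. We introduce an algorithm, the \emph{relaxation cascade}, and prove the following.

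\begin{enumerate}
\item \emph{Exact recovery.} For autonomous systems with a global attractor, if exact observations determine the parameters, then the cascade recovers them almost surely at every noise level (Theorem~\ref{thm:iff}). The sensors and the nudging gain stay fixed. The parameters may outnumber the sensors and may occur in unobserved equations. No ergodicity or good initial guess is needed.

\item \emph{Rates.} Under an excitation condition on the noise-free problem, the error has the parametric size $\sigma T^{-1/2}$ up to times of order $e^{c/\sigma^2}$. Afterwards it is at most $C\exp(-c\log T/\log(2+\sigma^2\log T))$ (Theorem~\ref{thm:rates}). The constants do not depend on the dimension.

\item \emph{Optimality.} The framework allows the external force to be measured in noise as well. In that class both rates are optimal for any method, online or offline, the second up to the constant in the exponent (Theorem~\ref{thm:lower}).

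\item \emph{Models.} We verify the hypotheses for the two systems studied in \cite{MMW}, under time-averaged non-triviality conditions on the true solution (Theorems~\ref{thm:L96} and~\ref{thm:RBC}). For the Navier--Stokes equations with a nonzero steady force, no such condition is needed. In the two-layer Lorenz 96 model, the algorithms of \cite{MMW} reach only the damping coefficients of observed variables. We recover a spatially homogeneous fast layer without observing any of it.
\end{enumerate}

\subsection{Relation to continuous data assimilation}

Our starting point is the nudging method of Azouani, Olson and Titi \cite{AOT}. Parameter updates based on it were proposed in \cite{CHL,PWM} and analyzed in \cite{Mar,MMW}. Biswas and Hudson \cite{BH} recover the viscosity by minimizing the mismatch between the data and the nudged solution. Time-integrated versions of this loss are studied by Ahmad, Biswas and Hoffman \cite{ABH} for the Lorenz 63 system, including parameters in unobserved equations. Martinez, Strikwerda and Wan \cite{MSW} develop an excitation theory for such a loss with the viscosity as the single unknown. We use the same kind of loss. What is new here is that it can be reconstructed from noisy data with an error that tends to zero.

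For state estimation, noisy nudging is known to be accurate up to a floor set by the noise \cite{BLSZ,BOT,BDH}. For parameter estimation, the effect of noise has been examined numerically in \cite{ABH,WCH}. We know of no earlier proof of exact parameter recovery for the Navier--Stokes or convection equations from a fixed number of modes at a fixed noise level.

\subsection{Other approaches to estimation from noisy data}

Inserting noisy data into a nonlinear model biases least squares, and a longer record does not remove the bias \cite{MS}. Corrections for finite-dimensional autoregressions are given in \cite{KL}. For deterministic systems observed in noise, maximum likelihood is consistent under ergodic and mixing hypotheses \cite{MMNP}. Such hypotheses are not available for turbulent flows.

Our ingredients have classical sources. Cancelling Gaussian measurement error with imaginary noise goes back to Stefanski \cite{St}; see also \cite{NS}. It cannot be applied directly to the nudged equation, because complexification destroys the energy estimate. We therefore first expand the solution in a Wild sum \cite{Wi}. The balance between polynomial approximation and variance, and the use of moment matching for lower bounds, follow \cite{LNS,CL}. Slow rates in static errors-in-variables regression appear in \cite{Ta}.

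\subsection{Organization of the paper}

Section~\ref{sec:gen} derives the algorithm, proves its convergence and establishes the lower bounds. Section~\ref{sec:L96} treats the two-layer Lorenz 96 model, and Section~\ref{sec:RBC} treats convection and the Navier--Stokes equations. Section~\ref{sec:conc} discusses limitations.

\section{Parameter recovery via relaxation with noisy data}\label{sec:gen}

\subsection{Standing assumptions}

Let $X$ be a separable real Hilbert space with norm $\|\cdot\|$. We use the same symbols for its complexification, and write $[\cdot,\cdot]$ for the complex \emph{bilinear} extension of the inner product. For a random vector, $\|x\|_q=(\EE\|x\|^q)^{1/q}$. Let $\PP\subset\R^p$ be a compact box of admissible parameters, and let $\DD\subset\mathbb{C}^p$ be a bounded open neighborhood of $\PP$.

The reference state is a deterministic solution of
\begin{equation}\label{eq:ref}
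\frac{du}{dt}+A_\Lam u=B_\Lam(u,u)+F_\Lam+g(t),\qquad \Lam\in\PP .
\end{equation}
Here $A_\Lam$ is linear, $B_\Lam$ is bilinear, $F_\Lam\in X$, and $g$ is a bounded continuous force. The data are
\begin{equation}\label{eq:data}
dY=I_hu\,dt+\sigma\,dW^1,\qquad dG=g\,dt+\sigma\,dW^2 .
\end{equation}
The operator $I_h$ is an orthogonal projection of finite rank. The pair $W=(W^1,W^2)$ is a Wiener process in $I_hX\times X$ with known covariance, normalized by $\EE\|W^i(1)\|^2\le1$. The covariance may be degenerate, and $W^2=0$ means that the force is known exactly.

\begin{quotation}
\noindent\textbf{Problem.} Recover $\Lam$ from \eqref{eq:data} in a single pass through the data, with $\sigma$ and $I_h$ fixed and $u(0)$ unknown.
\end{quotation}

For a gain $\mu>0$, a proxy $\tLam$ and a signal $y$, the nudged system is
\begin{equation}\label{eq:nudge}
\frac{d\tu}{dt}+(A_{\tLam}+\mu I_h)\tu=B_{\tLam}(\tu,\tu)+F_{\tLam}+g+\mu y .
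\end{equation}
Unless stated otherwise, $y=I_hu$. We assume that there are $\omega,\beta,\rho>0$ such that the following hold for all $\tLam\in\DD$.

\begin{itemize}
\item[(A1)] The operator $-(A_{\tLam}+\mu I_h)$ generates a strongly continuous semigroup with $\|S_{\tLam}(t)\|\le e^{-\omega t}$.

\item[(A2)] The map $B_{\tLam}$ takes values in a space containing $X$ to which the semigroup extends, and
\[
\|S_{\tLam}(t)B_{\tLam}(x,x')\|\le b(t)\|x\|\|x'\|,\qquad \int_0^\infty e^{\omega t}b(t)\,dt\le\beta .
\]
The vectors $S_{\tLam}(t)x$, $S_{\tLam}(t)B_{\tLam}(x,x')$ and $F_{\tLam}$ are holomorphic in $\tLam$, continuous in $t>0$, and real for real arguments.

\item[(A3)] We have $\theta:=4\beta\rho\le\frac12$ and, for all $t\ge t_0\ge0$,
\[
\|u(t)\|\le\rho,\qquad \Big\|\int_{t_0}^tS_{\tLam}(t-s)\big(F_{\tLam}+g(s)+\mu I_hu(s)\big)\,ds\Big\|\le\rho .
\]
\end{itemize}

In the applications, $\rho$ is essentially the radius of the absorbing ball, and $\beta$ becomes small when the gain and the resolution are large. Solutions are understood in the mild sense with respect to $S_{\tLam}$. Thus $u$ solves \eqref{eq:ref} exactly when it solves \eqref{eq:nudge} with $\tLam=\Lam$ and $y=I_hu$. The estimate produced at time $T$ will use only data after time $\sqrt T$, so (A3) is needed only for $t_0\ge\sqrt T$. An initial transient is therefore harmless for large $T$.

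\subsection{Derivation and convergence analysis of the relaxation cascade}

\subsubsection{Derivation of the algorithm}

Fix a horizon $T\ge16$, and put $t_0=\sqrt T$ and $I_T=[2\sqrt T,T]$. Let $\tu(t;\tLam)$ solve \eqref{eq:nudge} with $\tu(t_0)=0$. With exact data one would minimize
\begin{equation}\label{eq:loss}
E_T(\tLam)=\frac1T\int_{I_T}[I_h(\tu-u),I_h(\tu-u)]\,dt ,
\end{equation}
which for real $\tLam$ is the mean square mismatch. We will estimate $E_T$ up to the irrelevant constant $c_T=T^{-1}\int_{I_T}\|I_hu\|^2dt$.

Simulate an independent copy $\tilde W$ of $W$, and set $Y^c=Y+i\sigma\tilde W^1$ and $G^c=G+i\sigma\tilde W^2$. The total noise $Z=W+i\tilde W$ is invariant in law under multiplication by unit complex numbers. Hence a polynomial in $(Y^c,G^c)$ is an unbiased estimate of its noise-free value. We therefore replace $\tu$ by a polynomial in the data. Given a depth $k\ge1$, solve the triangular system of \emph{linear} equations
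\begin{equation}\label{eq:cascade}
\begin{aligned}
dv_1+(A_{\tLam}+\mu I_h)v_1\,dt&=F_{\tLam}\,dt+dG^c+\mu\,dY^c,\\
\frac{dv_j}{dt}+(A_{\tLam}+\mu I_h)v_j&=\sum_{a=1}^{j-1}B_{\tLam}(v_a,v_{j-a}),\qquad 2\le j\le k,
\end{aligned}
\end{equation}
with $v_j(t_0)=0$. Put $V=v_1+\dots+v_k$ and accumulate
\begin{equation}\label{eq:contrast}
\JJ_T(\tLam)=\frac1T\int_{I_T}[I_hV,I_hV]\,dt-\frac2T\int_{I_T}[I_hV,dY],
\end{equation}
where the last integral is an It\^o integral.

Only finitely many proxies are needed. Identify $\PP$ affinely with $[-1,1]^p$. Choose $R_0>1$ so that $\DD$ contains the product of the closed ellipses with foci $\pm1$ and sum of semi-axes $R_0$. Let $m=\lceil4\log T/\log R_0\rceil$. Run \eqref{eq:cascade}--\eqref{eq:contrast} at the points of the grid $\{\cos(\pi j/m):0\le j\le m\}^p$, and let $\Pi$ denote tensor polynomial interpolation on this grid. The \emph{relaxation cascade} returns
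\[
\hLam_T=\text{the lexicographically first minimizer of }\ \Pi\operatorname{Re}\JJ_T\ \text{ on }\PP .
\]
Using the horizons $T=2^n$ gives an on-the-fly scheme. At time $t$, at most $1+\log_2t$ horizons are active, and no past data are stored.

\subsubsection{Convergence analysis}

We begin with exact data. Let $\bar v_j$, $j\ge1$, and $\bar V$ denote the cascade with $\sigma=0$. Define $\mathsf c_1=1$ and $\mathsf c_j=\sum_{a=1}^{j-1}\mathsf c_a\mathsf c_{j-a}$. These are the Catalan numbers, so $\mathsf c_j\le4^{j-1}$. Through Theorem~\ref{thm:master}, the constants $C$ depend only on $\PP,\DD,\omega,\rho$.

\begin{lemma}\label{lem:det}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] The series $\tu=\sum_{j\ge1}\bar v_j$ solves \eqref{eq:nudge}, with $\|\tu\|\le2\rho$ and $\|\tu-\bar V\|\le2\rho\theta^k$.

\item[(ii)] Let $v,v'$ solve \eqref{eq:nudge} on $[t_1,t]$ with the same $\tLam$ and $g$, and with signals $y,y'$. If both are bounded by $2\rho$, then
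\[
\|v(t)-v'(t)\|\le8\rho e^{-\omega(t-t_1)}+\frac{2\mu}{\omega}\sup_{[t_1,t]}\|y-y'\| .
\]

\item[(iii)] The map $\tu(t;\cdot)$ is holomorphic on $\DD$ and $C$-Lipschitz on $\PP$. For $\tLam\in\PP$,
\[
\|\tu(t;\tLam)-u(t)\|\le C|\tLam-\Lam|+8\rho e^{-\omega(t-t_0)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By (A2), (A3) and induction, $\|\bar v_j\|\le\mathsf c_j\beta^{j-1}\rho^j\le\rho\theta^{j-1}$. Summing the Duhamel formulas gives (i).

For (ii), let $d=\|v-v'\|$ and $\psi(s)=4\rho e^{-\omega(s-t_1)}+\mu\omega^{-1}\sup\|y-y'\|$. Then
\[
d(s)\le\psi(s)+4\rho\int_{t_1}^sb(s-s')d(s')\,ds',\qquad \int_{t_1}^sb(s-s')\psi(s')\,ds'\le\beta\psi(s).
\]
Hence $\sup d/\psi\le1+\theta\sup d/\psi$, and $d\le2\psi$.

Each $\bar v_j$ is holomorphic in $\tLam$, and the series converges uniformly. Cauchy's estimate gives the Lipschitz bound. Applying (ii) to $\tu(\cdot;\Lam)$ and $u$ completes (iii).
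\end{proof}

The noise enters the cascade only through
\[
\xi(t)=v_1(t)-\bar v_1(t)=\sigma\int_{t_0}^tS_{\tLam}(t-s)\,(dZ^2+\mu\,dZ^1).
\]
Let $\varsigma\ge\sigma$ be any bound for $\|\xi(t)\|_2$ that is uniform in $t$ and $\tLam\in\DD$. By (A1) and the It\^o isometry, one may always take
\begin{equation}\label{eq:varsigma}
\varsigma=\sigma\max\{1,(1+\mu)\omega^{-1/2}\}.
\end{equation}
Define
\begin{equation}\label{eq:eps}
\Gamma=\max\{1,32\beta\varsigma\sqrt k\},\qquad
\varepsilon=\theta^k+\frac{\varsigma(1+\varsigma)\Gamma^{2k}}{\sqrt T}+T^{-2}.
\end{equation}

\begin{lemma}\label{lem:stoch}
Assume (A1)--(A3). The map $\tLam\mapsto\JJ_T(\tLam)$ is holomorphic on $\DD$ with values in the square integrable random variables, and
\[
\sup_{\tLam\in\DD}\|\JJ_T(\tLam)-E_T(\tLam)+c_T\|_2\le C\varepsilon .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: moments and loss of memory.} For $\tau\ge t_0$, let $v_j^\tau$ and $V^\tau$ denote the cascade in which the increments of $Z$ before time $\tau$ are replaced by zero. Then $V^{t_0}=V$ and $V^t(t)=\bar V(t)$, and $V^\tau$ is independent of the noise up to time $\tau$.

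A centered Gaussian vector $x$ in a Hilbert space satisfies $\|x\|_q\le\sqrt q\,\|x\|_2$ for $q\ge2$. Put $M_q=\rho+\varsigma\sqrt q$. We claim that, for $1\le j\le q$,
\begin{align}
\|v_j^\tau(t)\|_{q/j}&\le\mathsf c_j(\beta M_q)^{j-1}M_q,\label{eq:mom1}\\
\|v_j(t)-v_j^\tau(t)\|_{q/j}&\le j\,\mathsf c_j(\beta M_q)^{j-1}\varsigma\sqrt q\;e^{-\omega(t-\tau)_+}.\label{eq:mom2}
\end{align}
For $j=1$, the Gaussian part of $v_1^\tau$ has no larger variance than $\xi$. The difference $v_1-v_1^\tau$ equals $\xi(t)$ for $t\le\tau$ and $S_{\tLam}(t-\tau)\xi(\tau)$ for $t\ge\tau$. This gives both bounds.

For $j>1$, apply (A2), Minkowski's inequality, and H\"older's inequality with $\frac aq+\frac{j-a}q=\frac jq$ to the Duhamel formula. This gives \eqref{eq:mom1} by induction. For \eqref{eq:mom2}, use in addition
\[
B(v_a,v_{j-a})-B(v_a^\tau,v_{j-a}^\tau)=B(v_a-v_a^\tau,v_{j-a})+B(v_a^\tau,v_{j-a}-v_{j-a}^\tau)
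\]
and $e^{-\omega(s-\tau)_+}\le e^{\omega(t-s)}e^{-\omega(t-\tau)_+}$ for $s\le t$. The two terms contribute the factors $a$ and $j-a$, whose sum is $j$.

Now take $q=4j$. For $j\le k$ we have $4\beta M_{4j}\le\frac12+8\beta\varsigma\sqrt k\le\frac34\Gamma$. Summing over $j$ gives
\begin{equation}\label{eq:mom3}
\|V^\tau(t)\|_4\le C(1+\varsigma)\Gamma^k,\qquad
\|V(t)-V^\tau(t)\|_4\le C\varsigma\Gamma^ke^{-\omega(t-\tau)_+}.
\end{equation}
The moment bounds are uniform on $\DD$. Holomorphy therefore passes through each integral in \eqref{eq:cascade}--\eqref{eq:contrast}, by the theorems of Fubini and Morera.

\emph{Step 2: absence of bias.} Let $Q_t(x)=[I_hx,I_hx-2I_hu(t)]$. If $\xi$ is replaced by $z\xi$ with $z\in\mathbb C$, then $\EE Q_t(V(t))$ becomes a polynomial in $z$. This polynomial is constant on $|z|=1$, because there $z\xi$ and $\xi$ have the same law. It is therefore constant. Comparing $z=1$ with $z=0$ shows that
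\[
N_t:=Q_t(V(t))-Q_t(\bar V(t))
\]
has mean zero.

\emph{Step 3: averaging.} By \eqref{eq:mom3}, for $\tau\le t$,
\[
\|Q_t(V(t))-Q_t(V^\tau(t))\|_2\le De^{-\omega(t-\tau)},\qquad D=C\varsigma(1+\varsigma)\Gamma^{2k}.
\]
In particular $\|N_t\|_2\le D$. Since $N_\tau$ is centered and independent of $Q_t(V^\tau(t))$,
\[
|\EE\,\overline{N_\tau}N_t|=\big|\EE\,\overline{N_\tau}\big(Q_t(V(t))-Q_t(V^\tau(t))\big)\big|\le D^2e^{-\omega(t-\tau)}.
\]
Finally,
\[
\JJ_T-E_T+c_T=\frac1T\int_{I_T}N_t\,dt+\frac1T\int_{I_T}\big(Q_t(\bar V)-Q_t(\tu)\big)dt-\frac{2\sigma}T\int_{I_T}[I_hV,dW^1].
\]
The first term has $L^2$ norm at most $D\sqrt{2/(\omega T)}$. The second is at most $C\theta^k$ by Lemma~\ref{lem:det}. The third has $L^2$ norm at most $C\sigma(1+\varsigma)\Gamma^kT^{-1/2}$ by the It\^o isometry.
\end{proof}

To obtain rates we use an excitation condition, which involves only the noise-free loss.
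\begin{itemize}
\item[(E)] For some $\alpha\in(0,1]$ and all $\tLam\in\PP$, \quad $\alpha|\tLam-\Lam|\le E_T(\tLam)^{1/2}+T^{-2}$.
\end{itemize}

\begin{theorem}\label{thm:master}
Assume (A1)--(A3). For every depth $k$ there is a random variable $\Xi_T\ge0$ with $\|\Xi_T\|_2\le C\varepsilon$ such that
\begin{equation}\label{eq:oracle}
E_T(\hLam_T)\le\Xi_T\,|\hLam_T-\Lam|+CT^{-4}.
\end{equation}
If (E) holds, then $\|\hLam_T-\Lam\|_2\le C\alpha^{-2}\varepsilon$.
\end{theorem}

\begin{proof}
We use three standard facts about the tensor Chebyshev polynomials $\mathsf T_{\mathbf a}$, $\mathbf a\in\mathbb N_0^p$; see \cite[Chapters 4 and 8]{Tr}.
\begin{itemize}
\item A holomorphic function on $\DD$, with values in a Banach space and bounded by $M$, has Chebyshev coefficients of norm at most $2^pMR_0^{-|\mathbf a|}$.
\item We have $\Pi\mathsf T_{\mathbf a}=\mathsf T_{\mathbf a'}$ with $\mathbf a'\le\mathbf a$ componentwise, and $\mathbf a'=\mathbf a$ if every $a_i\le m$.
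\item The Lipschitz constant of $\mathsf T_{\mathbf a}$ on $[-1,1]^p$ is at most $|\mathbf a|^2$.
\end{itemize}
Apply them to $\JJ_T-E_T+c_T$, using Lemma~\ref{lem:stoch}, and to $E_T$, which is bounded by $9\rho^2$. Summing the Chebyshev series gives
\[
\big\|\operatorname{Lip}_\PP\Pi(\JJ_T-E_T+c_T)\big\|_2\le C\varepsilon,\qquad
\operatorname{Lip}_\PP(\Pi E_T-E_T)\le CR_0^{-m/2}\le CT^{-2}.
\]
Thus $\Xi_T=\operatorname{Lip}_\PP(\Pi\operatorname{Re}\JJ_T-E_T)$ satisfies $\|\Xi_T\|_2\le C\varepsilon$.

Put $\delta=|\hLam_T-\Lam|$. Since $\hLam_T$ is a minimizer, $E_T(\hLam_T)\le E_T(\Lam)+\Xi_T\delta$. By Lemma~\ref{lem:det}, $E_T(\Lam)\le64\rho^2e^{-2\omega\sqrt T}\le CT^{-4}$. This proves \eqref{eq:oracle}. Under (E) we obtain $\alpha^2\delta^2\le2\Xi_T\delta+CT^{-4}$, and hence $\delta\le2\alpha^{-2}\Xi_T+C\alpha^{-1}T^{-2}$.
\end{proof}

It remains to choose the depth. With \eqref{eq:varsigma} we have $\Gamma^2=\max\{1,C_1\sigma^2k\}$, where $C_1$ depends only on $\beta,\mu,\omega$. Let $c_0=\min\{1/12,1/(4C_1)\}$, and set
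\begin{equation}\label{eq:depth}
\ell=\frac{\log T}{\log(2+\sigma^2\log T)},\qquad
k=\begin{cases}\lceil3\log T\rceil,&\sigma^2\log T\le c_0,\\ \lceil c_0\ell\rceil,&\sigma^2\log T>c_0.\end{cases}
\end{equation}

\begin{theorem}\label{thm:rates}
Assume (A1)--(A3) and (E), and use the depth \eqref{eq:depth}. Then
\begin{equation}\label{eq:rates}
\|\hLam_T-\Lam\|_2\le\frac C{\alpha^2}\begin{cases}\sigma T^{-1/2}+T^{-2},&\sigma^2\log T\le c_0,\\ e^{-c\ell},&\sigma^2\log T>c_0,\end{cases}
\end{equation}
where $c,C>0$ depend only on $\PP,\DD,\mu,\omega,\beta,\rho$. If $\sigma$ is fixed and (E) holds with the same $\alpha$ for all large $T$, then almost surely $|\hLam_T-\Lam|\le T^{-c/\log\log T}$ for all large $T=2^n$.
\end{theorem}

\begin{proof}
In the first case $k\le4\log T$, so $\Gamma=1$. Also $\theta^k\le T^{-2}$ and $\sigma\le1$. Hence $\varepsilon\le C(\sigma T^{-1/2}+T^{-2})$.

In the second case we may assume $c_0\ell\ge1$, since otherwise \eqref{eq:rates} follows from the boundedness of $\PP$. Put $x=\sigma^2\log T$. Then $k\le2c_0\ell\le3c_0\log T$, so $\Gamma^2\le2+x$ and $\Gamma^{2k}\le T^{2c_0}$. Moreover $\varsigma(1+\varsigma)\le C(2+x)\le CT^{c_0}$. Therefore
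\[
\varepsilon\le2^{-c_0\ell}+CT^{-1/4}\le Ce^{-c\ell}.
\]
Theorem~\ref{thm:master} now gives \eqref{eq:rates}. For fixed $\sigma>0$ we have $\ell\sim\log T/\log\log T$, while for $\sigma=0$ the first case always applies. The last assertion follows from Chebyshev's inequality and the Borel--Cantelli lemma, after decreasing $c$.
\end{proof}

For convergence alone, (E) can be replaced by a condition that is also necessary. We call a solution \emph{complete} if it is defined for all $t\in\R$.

\begin{theorem}\label{thm:iff}
Let $g=0$. Suppose that, for each $\Lam\in\PP$, \eqref{eq:ref} generates a continuous semiflow on $X$ with a compact global attractor. Assume (A1) and (A2), and that every solution satisfies (A3) after a transient. With the depth \eqref{eq:depth}, the following are equivalent.
\begin{itemize}
\item[(a)] Bounded complete solutions with the same observations $I_hu$ have the same parameter.
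\item[(b)] For every solution, the exact record $\{I_hu(t)\}_{t\ge0}$ determines $\Lam$.
\item[(c)] For every $\Lam\in\PP$, every solution and every $\sigma\ge0$, we have $\hLam_{2^n}\to\Lam$ almost surely.
\end{itemize}
For a given solution $u$, the convergence in (c) requires (a) only for pairs whose first member lies in the omega-limit set of $u$.
\end{theorem}

\begin{proof}
Taking $\sigma=0$ shows that (c) implies (b), and (b) clearly implies (a).

Assume (a). The bounds on $\varepsilon$ in the preceding proof do not use (E), and they give $\sum_n\|\Xi_{2^n}\|_2<\infty$. By \eqref{eq:oracle}, $E_{2^n}(\hLam_{2^n})\to0$ almost surely. It therefore suffices to prove a deterministic statement: if $T_n\to\infty$, $\Lam_n\to\Lam'$ and $E_{T_n}(\Lam_n)\to0$, then $\Lam'=\Lam$.

By Lemma~\ref{lem:det}(iii), $E_{T_n}(\Lam')\to0$. Let $\tu_n$ be the nudged solution with proxy $\Lam'$ and horizon $T_n$. Choose $L_n\to\infty$ with $L_n\le T_n/4$ and $L_nE_{T_n}(\Lam')\to0$. By the pigeonhole principle, $I_{T_n}$ contains an interval $[t_n-L_n,t_n+L_n]$ on which
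\[
\int\|I_h(\tu_n-u)\|^2dt\le8L_nE_{T_n}(\Lam')\to0 .
\]
Along a subsequence, $u(t_n+\cdot)$ converges locally uniformly to a complete solution $U$ in the omega-limit set of $u$. By Lemma~\ref{lem:det}(ii), $\tu_n(t_n+\cdot)$ is then locally uniformly Cauchy. Its limit $U'$ is a bounded complete solution of \eqref{eq:nudge} with proxy $\Lam'$ and signal $I_hU$, and $I_hU'=I_hU$. Thus $U'$ solves \eqref{eq:ref} with parameter $\Lam'$, and (a) gives $\Lam'=\Lam$.
\end{proof}

\subsection{Optimality of the rates}

The second rate in \eqref{eq:rates} is slower than every power of $T$. In our class of systems this cannot be avoided. Below, an estimator is any function of the data on $[0,T]$, possibly randomized, and it may depend on the system.

\begin{theorem}\label{thm:lower}
There is a choice of $\PP,\DD,\mu,\omega,\beta,\rho,\alpha$, with $p=1$, and there are $c,C,T_0>0$, for which the following hold. Worst cases are taken over reference solutions and forces satisfying (A1)--(A3) and (E) with these constants.
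\begin{itemize}
\item[(a)] For every $\sigma>0$ and $T\ge T_0$ there is a finite-dimensional system on which every estimator has worst-case root mean square error at least
\[
c\,\sigma T^{-1/2}\quad\text{if }\sigma^2\log T\le c_0,\qquad\qquad c\,e^{-C\ell}\quad\text{if }\sigma^2\log T>c_0 .
\]
\item[(b)] There is a single infinite-dimensional system on which, for every fixed $\sigma>0$, every estimator has worst-case root mean square error at least $T^{-o(1)}$ as $T\to\infty$.
\end{itemize}
In both parts, $I_h$ has rank one and two scalar components of the force are measured in noise.
\end{theorem}

\begin{proof}
We build unobserved modes that evaluate a Chebyshev polynomial of high degree. A suitable force then makes them imitate a small change of the parameter.

\emph{Step 1: the system.} Let $N\ge3$ be odd, and write $\mathsf T_N(z)=\sum_{j=1}^N\mathsf t_jz^j$. Then $\sum|\mathsf t_j|=|\mathsf T_N(i)|\le3^N$. For $0<\gamma\le\frac12$, put
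\[
\epsilon=(\gamma/3)^N,\qquad \mathcal L(w)=\epsilon\sum_{j=1}^N\mathsf t_j\gamma^{-j}w_j .
\]
The functional $\mathcal L$ has norm at most one. For $i=1,2$, with the convention $w_{i,1}=z_i$, consider the scalar equations
\begin{equation}\label{eq:example}
\begin{gathered}
\dot a_i=-a_i+g_i,\qquad \dot z_i=-z_i+a_i,\qquad \dot\chi_i=-\chi_i+h_i,\\
\dot w_{i,j}=-Nw_{i,j}+\gamma\,w_{i,j-1}\big((N-j)z_i+ja_i\big),\qquad 2\le j\le N,\\
\dot y=-y+\lambda+\gamma\big(\chi_1\mathcal L(w_1)+\chi_2\mathcal L(w_2)\big).
\end{gathered}
\end{equation}
The unknown is $\lambda\in\PP=[-1,1]$. We take $\DD=\{|\lambda|<2\}$ and $\mu=1$, and $I_h$ is the projection onto $y$. The signals $y,g_1,g_2$ are measured in independent white noises of size $\sigma/2$, while $h_1,h_2$ are known exactly.

Assumption (A1) holds with $\omega=\frac12$. Assumption (A2) holds with $b(t)=\gamma(Ne^{-Nt}+e^{-2t})$ and $\beta=2\gamma$, independently of $N$. Direct substitution shows that $w_{i,j}=\gamma^{j-1}z_i^j$ solves the second line of \eqref{eq:example}. For these solutions,
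\begin{equation}\label{eq:mask}
\dot y=-y+\lambda+\epsilon\big(\chi_1\mathsf T_N(z_1)+\chi_2\mathsf T_N(z_2)\big).
\end{equation}

\emph{Step 2: the solutions.} Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac34,\frac34]$. Fix smooth $2$-periodic functions $\chi_1,\chi_2\ge0$ with sum one, such that $\chi_i$ is supported within distance $\frac34$ of $i+2\mathbb Z$. Given numbers $\zeta_l\in[-1,1]$, $l\ge0$, put
\[
z_i(t)=\sum_{l\equiv i\ (\mathrm{mod}\ 2)}\zeta_l\,\psi(t-l),
\]
and define $a_i,g_i,h_i$ by \eqref{eq:example}. Then $g_i=\sum_{l\equiv i}\zeta_l\Psi(t-l)$, where $\Psi=(1+\partial_t)^2\psi$.

If $|y(0)|\le1$, these solutions and forces are bounded independently of $N$, $\gamma$ and $(\zeta_l)$. So the bounds in (A3) hold with an absolute constant $\rho\ge1$. We fix $\gamma=1/(16\rho)$, which gives $\theta=\frac12$. Only the $y$ component of the nudged solution depends on the proxy, and
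\[
\tilde y(t;\tilde\lambda)-\tilde y(t;\lambda)=\tfrac12(\tilde\lambda-\lambda)\big(1-e^{-2(t-t_0)}\big).
\]
With Lemma~\ref{lem:det}(iii), this gives (E) with $\alpha=\frac14$ for $T\ge T_0$.

The first bound in (a) is now immediate. Take all $\zeta_l=0$ and $y\equiv\lambda=\pm\sigma/(4\sqrt T)$. The two laws of the data are Gaussian shifts one standard deviation apart, so their total variation distance is below $\frac12$. Under one of them, any estimator errs by at least $|\lambda|$ with probability at least $\frac14$.

\emph{Step 3: two priors.} Let the $\zeta_l$ be independent copies of $\cos\phi$. Under the prior $+$, the angle $\phi$ is uniform on $\{2\pi j/N:0\le j<N\}$. Under the prior $-$, it is uniform on the same set shifted by $\pi/N$. Then $\mathsf T_N(\zeta_l)=\pm1$. The moments $m_j^\pm=\EE\zeta_l^j$ agree for $j<N$, because $\EE e^{ia\phi}=0$ for all integers $0<|a|<N$ under both priors.

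Take $\lambda=\mp\epsilon$. Wherever $\chi_i\ne0$, the function $z_i$ equals one of the $\zeta_l$. Hence $y\equiv0$ solves \eqref{eq:mask} under both priors, and $Y$ carries no information.

The pulses in each $g_i$ have disjoint supports. The record of $G$ on $[0,T]$ can therefore be simulated from the independent variables $\zeta_l+\tau\mathcal N_l$, $0\le l\le T+1$, where $\tau=\sigma/(2\|\Psi\|_{L^2})$ and the $\mathcal N_l$ are standard normal. Let $f_\pm$ be the density of one such variable, and $f_0$ that of $\tau\mathcal N_l$. We have $\int f_0(\cdot-\zeta)f_0(\cdot-\zeta')/f_0=e^{\zeta\zeta'/\tau^2}$. Expanding the exponential and using $j!\ge(j/e)^j$ gives
\[
\|f_+-f_-\|_{L^1}^2\le\int\frac{(f_+-f_-)^2}{f_0}=\sum_{j\ge N}\frac{(m_j^+-m_j^-)^2}{\tau^{2j}j!}\le4\sum_{j\ge N}\Big(\frac e{N\tau^2}\Big)^j .
\]
Suppose that $x=\sigma^2\log T>c_0$. Since $\sigma^2\ell=x/\log(2+x)$, there is a constant $C_2\ge8$ such that $N\ge C_2\ell$ implies $N\tau^2/e\ge2\sqrt{2+x}$. For such $N$,
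\[
\|f_+-f_-\|_{L^1}\le3(2+x)^{-N/4}\le3T^{-2}.
\]
The two laws of the data then have total variation distance at most $\frac32(T+2)T^{-2}<\frac12$. Under one of the priors, and hence for some solution, any estimator errs by at least $\epsilon$ with probability at least $\frac14$. Taking the least odd $N\ge\max\{3,C_2\ell\}$ completes (a).

\emph{Step 4: a single system.} Keep $a_i,z_i,y$. For each $n\ge1$, attach a copy of the variables $(w_{i,j},\chi_i)$ and of the forces $h_i$, with $N_n=3^n$ and $\gamma_n=\gamma/(2n^2)$. Add the contributions of all copies in the equation for $y$, and let $X$ be the space of square summable sequences. Assumption (A2) holds with $b(t)=\sum_n\gamma_n(N_ne^{-N_nt}+e^{-2t})$ and the same $\beta$.

Given $T$, choose the least $n$ with $N_n\ge C_2\ell$, and set $\chi_i=h_i=0$ in all other copies. The variables $w_{i,j}$, $j\ge2$, have total norm at most one, as they did before, so Steps 2 and 3 apply unchanged. Now
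\[
\log(1/\epsilon)=N_n\log(3/\gamma_n)=O(\ell\log\log\ell)=o(\log T),
\]
which proves (b).
\end{proof}

\section{The two-layer Lorenz 96 model}\label{sec:L96}

\subsection{The model and its hidden layer}

We consider the model of \cite{CM} studied in \cite[Section 3]{MMW}, with fast-layer coefficients that do not depend on the site:
\begin{equation}\label{eq:L96}
\begin{aligned}
\dot u_n&=u_{n-1}(u_{n+1}-u_{n-2})+u_n\sum_{j=1}^J\gamma_jv_{n,j}-d_nu_n+F,\\
\dot v_{n,j}&=-e_jv_{n,j}-\gamma_ju_n^2,\qquad n\in\mathbb Z/K\mathbb Z,\quad 1\le j\le J .
\end{aligned}
\end{equation}
The constant $F$ is known. The unknown $\Lam=(d,e,\gamma)$ lies in a box $\PP\subset(0,\infty)^{K+2J}$ in which the ranges of $e_1,\dots,e_J$ are pairwise disjoint. This fixes the labels of the fast variables. Only the $K$ slow variables are observed, so there are more unknowns than sensors.

The fast layer acts on the slow variables through the memory kernel
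\[
\KK_\Lam(t)=\sum_{j=1}^J\gamma_j^2e^{-e_jt}.
\]
Write $(\KK*f)(t)=\int_0^\infty\KK(s)f(t-s)\,ds$. On a bounded complete solution,
\begin{equation}\label{eq:memory}
\dot u_n=u_{n-1}(u_{n+1}-u_{n-2})-u_n\big(d_n+\KK_\Lam*u_n^2\big)+F .
\end{equation}
The next lemma shows that among such solutions only an equilibrium can fail to determine the kernel.

\begin{lemma}\label{lem:rigid}
Let $(u,v)$ be a bounded complete solution of \eqref{eq:L96}. Let $\MM\not\equiv0$ be a finite linear combination of functions $t^ae^{-\lambda t}$ with $a\in\mathbb N_0$ and $\lambda>0$, and let $d'\in\R^K$. If $u_n(d_n'+\MM*u_n^2)\equiv0$ for every $n$, then $u$ is constant.
\end{lemma}

\begin{proof}
Each $u_n$ is real analytic, so it either vanishes identically or has isolated zeros. In both cases $\MM*u_n^2$ is constant. The Laplace transform of $\MM$ is a nonzero rational function $P/Q$. Applying $\partial_tQ(\partial_t)$ to $\MM*u_n^2$ gives $\partial_tP(\partial_t)u_n^2=0$. A solution of this equation that is bounded on $\R$ is a finite sum of exponentials $e^{i\nu t}$ with $\nu\in\R$. Thus each $f_n=u_n^2$ is a real trigonometric sum.

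Suppose that some $f_n$ is nonconstant. Let $\nu>0$ be the largest frequency occurring in any of them, and fix an index $n$ at which it occurs. Convolution with $\KK_\Lam$ multiplies $e^{i\nu t}$ by $\sum_j\gamma_j^2/(e_j+i\nu)$. This number has positive real part. Hence $\nu$ is also the largest frequency of $\KK_\Lam*f_n$.

Choose a ray $t=t_1-is$, $s\ge0$, with $t_1\in\R$, that avoids the zeros of all those $f_l$ which do not vanish identically. Every $u_l$ continues analytically along this ray as a square root of $f_l$, and \eqref{eq:memory} persists. As $s\to\infty$,
\[
|u_l|\le Ce^{\nu s/2}\ \text{ for all } l,\qquad |f_n|\asymp|\KK_\Lam*f_n|\asymp e^{\nu s},\qquad |\dot u_n|=\frac{|\dot f_n|}{2|u_n|}\le Ce^{\nu s/2}.
\]
So the term $u_n\,\KK_\Lam*f_n$ in \eqref{eq:memory} has size $e^{3\nu s/2}$, while all the other terms are $O(e^{\nu s})$. This is a contradiction. Hence every $u_n^2$, and so every $u_n$, is constant.
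\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:L96}
Let $(u,v)$ be a solution of \eqref{eq:L96} such that
\begin{equation}\label{eq:moving}
\liminf_{T\to\infty}\frac1T\int_0^T|\dot u|^2dt>0,\qquad
\liminf_{T\to\infty}\frac1T\int_0^Tu_n^2\,dt>0\quad\text{for every }n .
\end{equation}
There is $\mu_*$, depending only on $\PP$ and $F$, and there are $\alpha_0,T_0>0$, depending also on the solution, such that (A1)--(A3) and (E) hold with $\alpha=\alpha_0/\mu$ whenever $\mu\ge\mu_*$ and $T\ge T_0$. In particular, Theorem~\ref{thm:rates} applies for each fixed $\mu\ge\mu_*$. If instead the depth $k$ is fixed and $\mu=T^{1/k}$, then for every $\sigma$,
\[
\|\hLam_T-\Lam\|_2=O\big(T^{-1/2+3/k}\big)\qquad\text{as }T\to\infty .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the standing assumptions.} The quadratic terms conserve $|u|^2+|v|^2$. So there is an absorbing ball whose radius $R$ is uniform on $\PP$ \cite[Lemma 3.1]{MMW}. Choose $\DD$ and $\omega>0$ so that $\operatorname{Re}d_n\ge2\omega$ and $\operatorname{Re}e_j\ge2\omega$ on $\DD$. For $\mu\ge1$ use the norm
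\[
\|(u,v)\|^2=|u|^2+\mu^{-1}|v|^2 .
\]
The semigroup is diagonal, and (A1), (A2) hold with
\[
b(t)=C\big(\mu^{1/2}e^{-(\mu+2\omega)t}+\mu^{-1/2}e^{-2\omega t}\big),\qquad\beta=C\mu^{-1/2}.
\]
The bounds in (A3) hold after a transient with $\rho=R+\sqrt K|F|$. Thus $\theta\le\frac12$ for $\mu\ge\mu_*$. The noise enters only the slow components, which decay at rate at least $\mu$, so we may take $\varsigma=\sigma\sqrt\mu$. Below, constants may depend on the solution but not on $\mu$, $T$ or $\tLam$.

\emph{Step 2: the loss controls the model error.} Fix $\tLam\in\PP$. Let $\delta=|\tLam-\Lam|$, let $w=\tu-u$ be the error in the slow variables, and put
\[
r_n(t)=u_n(t)\Big(\tilde d_n-d_n+\int_0^t(\KK_{\tLam}-\KK_\Lam)(s)\,u_n^2(t-s)\,ds\Big).
\]
Since $|\KK_{\tLam}-\KK_\Lam|(s)\le C\delta e^{-\omega s}$, we have $|r|+|\dot r|\le C\delta$. Solve for the fast variables in the true and the nudged systems, and subtract the slow equations. Using $|\tu|\le2\rho$, we obtain
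\[
|\dot w+r|\le C\mu|w|+C\int_{t_0}^te^{-2\omega(t-s)}|w(s)|\,ds+Ce^{-2\omega(t-t_0)}.
\]
By Lemma~\ref{lem:det}(iii), $|w(t)|\le C\delta+Ce^{-\omega(t-t_0)}$. Write $|r|^2=r\cdot(\dot w+r)-r\cdot\dot w$, average over $I_T$, and integrate the last term by parts. The pointwise bound on $w$ handles the boundary terms and the part of the memory integral over $[t_0,2t_0]$. The Cauchy--Schwarz inequality handles the rest. The result is
\begin{equation}\label{eq:upper}
\frac1T\int_{I_T}|r|^2dt\le C\delta\Big(\mu E_T(\tLam)^{1/2}+\frac\delta T+e^{-\omega\sqrt T}\Big).
\end{equation}

\emph{Step 3: the model error controls the parameter error.} We claim that there is $c>0$ such that, for all large $T$ and all $\tLam\in\PP$,
\begin{equation}\label{eq:lower}
\frac1T\int_{I_T}|r|^2dt\ge c\,\delta^2 .
\end{equation}
Otherwise there are $T_l\to\infty$ and $\Lam_l\ne\Lam$ along which the left side is $o(\delta_l^2)$. Passing to a subsequence, we may assume that $\Lam_l\to\Lam_\infty$ and that $(\Lam_l-\Lam)/\delta_l$ tends to a unit vector $(d',e',\gamma')$. Then $(\KK_{\Lam_l}-\KK_\Lam)/\delta_l\to\MM$ in $L^1(0,\infty)$, where
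\[
\MM=\frac{\KK_{\Lam_\infty}-\KK_\Lam}{|\Lam_\infty-\Lam|}\quad\text{if }\Lam_\infty\ne\Lam,\qquad
\MM(t)=\sum_j(2\gamma_j\gamma_j'-\gamma_j^2e_j't)e^{-e_jt}\quad\text{if }\Lam_\infty=\Lam .
\]

Suppose that $\MM\equiv0$. The ranges of the $e_j$ are disjoint and the $\gamma_j$ are positive, so in either case $e'=\gamma'=0$. Hence $d'\ne0$. But then $T_l^{-1}\int_{I_{T_l}}\sum_n(d_n'u_n)^2dt\to0$, contrary to \eqref{eq:moving}.

Suppose that $\MM\not\equiv0$. Extend $(u,v)$ to negative times by its initial value. Its time shifts form a precompact set for locally uniform convergence. Along a subsequence, the law of $(u,v)(t+\cdot)$, with $t$ uniform in $I_{T_l}$, converges weakly. The limit is a shift-invariant probability measure $\mathfrak m$ on bounded complete solutions. The functional $|u_n(d_n'+\MM*u_n^2)|^2(0)$ is continuous on the closure of the set of shifts, and its $\mathfrak m$-integral is zero. By shift invariance, $\mathfrak m$-almost every solution satisfies the hypothesis of Lemma~\ref{lem:rigid}, and so has $\dot u\equiv0$. Since $|\dot u|^2$ is a polynomial in the state, $T_l^{-1}\int_{I_{T_l}}|\dot u|^2dt\to0$. This again contradicts \eqref{eq:moving}, and \eqref{eq:lower} follows.

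\emph{Step 4: conclusion.} For large $T$, \eqref{eq:upper} and \eqref{eq:lower} give (E) with $\alpha=\alpha_0/\mu$. Now fix $k$ and take $\mu=T^{1/k}$. Since $\beta\varsigma\le C\sigma$, the factor $\Gamma$ in \eqref{eq:eps} stays bounded. Also $\theta^k=O(T^{-1/2})$, so $\varepsilon=O(\mu T^{-1/2})$. The constant in Theorem~\ref{thm:master} does not depend on $\mu$. The error is therefore $O(\mu^3T^{-1/2})$.
\end{proof}

\section{Application to the convection problem}\label{sec:RBC}

On the channel $\Omega=(\R/L\mathbb Z)\times(0,1)$, consider Rayleigh--B\'enard convection in the scaling of \cite[Section 4.1]{MMW}:
\begin{equation}\label{eq:RBC}
\begin{aligned}
\partial_t\mathbf u+\mathbf u\cdot\nabla\mathbf u+\nabla\pi&=\Delta\mathbf u+\Ra\,\vartheta\,\mathbf e_2,\qquad\nabla\cdot\mathbf u=0,\\
\partial_t\vartheta+\mathbf u\cdot\nabla\vartheta&=\kappa\Delta\vartheta+u_2 .
\end{aligned}
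\end{equation}
Here $\kappa=\mathrm{Pr}^{-1}$, the function $\vartheta$ is the deviation from the conduction profile, and $\mathbf u$ and $\vartheta$ vanish on the walls. The unknown $\Lam=(\Ra,\kappa)$ lies in a compact box $\PP\subset(0,\infty)^2$.

Let $\sA$ be the direct sum of the Stokes operator and the negative Dirichlet Laplacian, and let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. We observe the projection of $U=(\mathbf u,\vartheta)$ onto the eigenfunctions of $\sA$ with eigenvalue at most $\mu$.

We treat in parallel the Navier--Stokes equations on the same channel,
\begin{equation}\label{eq:NSE}
\partial_t\mathbf u+\mathbf u\cdot\nabla\mathbf u+\nabla\pi=\nu\Delta\mathbf u+f,\qquad\nabla\cdot\mathbf u=0 .
\end{equation}
In this case $U=\mathbf u$, the operator $\sA$ is the Stokes operator, $f\in D(\sA^{1/4})$ is known and steady, and $\nu$ lies in a compact interval $\PP\subset(0,\infty)$.

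For both systems we use the classical dissipativity estimates \cite{FMT}, \cite[Chapter III]{Te}. There is $R$, uniform on $\PP$, such that every solution satisfies, for all large $t$,
\begin{equation}\label{eq:absorb}
|\sA^{1/2}U(t)|^2+\int_t^{t+1}\big(|\sA U|^2+|\partial_tU|^2\big)\,ds\le R^2 .
\end{equation}

\begin{theorem}\label{thm:RBC}
In each of the following cases there is $\mu_*$ such that, for every $\mu\ge\mu_*$, (A1)--(A3) and (E) hold for all large $T$, with constants independent of the solution.
\begin{itemize}
\item[(a)] Solutions of \eqref{eq:RBC} whose mean convective heat flux satisfies
\[
\liminf_{T\to\infty}\frac1T\int_0^T\!\!\int_\Omega\vartheta u_2\,dx\,dt\ge\Phi>0 .
\]
Here $\mu_*$ depends only on $\PP$, $L$ and $\Phi$.
\item[(b)] All solutions of \eqref{eq:NSE}, provided $f\ne0$. Here $\mu_*$ depends only on $\PP$, $L$ and $f$.
\end{itemize}
Consequently a fixed finite set of modes recovers $(\Ra,\mathrm{Pr})$, respectively $\nu$, almost surely at every noise level, with the rates of Theorem~\ref{thm:rates}.
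\end{theorem}

\begin{proof}
(a) Adjoin a coordinate that is identically one and is observed without noise. Multiplying by it makes the terms $\Ra\,\vartheta\mathbf e_2$ and $u_2$ bilinear, and we include them in $B_\Lam$. Then $A_\Lam$ consists of the diffusion terms alone. Take $X=D(\sA^{1/4})\times\R$. Below, constants do not depend on $\mu\ge1$.

We have $D(\sA^{1/4})\subset L^4$. Writing the advection terms in divergence form therefore gives
\[
|\sA^{-1/2}B_\Lam(x,x')|\le C\|x\|\|x'\| .
\]
Choose $\DD$ and $\kappa_0\in(0,1]$ so that $\operatorname{Re}\kappa\ge\kappa_0$ on $\DD$. On an eigenfunction with eigenvalue $a$, the semigroup acts by a scalar of modulus at most
\[
e^{-(\kappa_0a+\mu\mathbf 1_{a\le\mu})t}\le e^{-\kappa_0(a+\mu)t/2}.
\]
So (A1) and (A2) hold with
\[
\omega=\kappa_0\mu/4,\qquad b(t)=Ct^{-3/4}e^{-\kappa_0\mu t/2},\qquad\beta=C\mu^{-1/4}.
\]
Since $\|S_{\tLam}(t)I_h\|\le e^{-\mu t}$, \eqref{eq:absorb} gives the bounds in (A3), after a transient, with $\rho$ independent of $\mu$. Thus $\theta\le\frac12$ for large $\mu$.

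To prove (E), write $\tLam-\Lam=(\delta_1,\delta_2)$, $\delta=|\tLam-\Lam|$ and $w=\tilde U-U$. Then
\begin{equation}\label{eq:err}
\partial_tw+(A_{\tLam}+\mu I_h)w-\big(B_{\tLam}(\tilde U,\tilde U)-B_{\tLam}(U,U)\big)=r,
\end{equation}
where $r=(\delta_1\mathbb P(\vartheta\mathbf e_2),\delta_2\Delta\vartheta)$ and $\mathbb P$ is the Leray projection. By \eqref{eq:absorb}, $|\sA^{-1/2}r|\le C\delta$. So the Duhamel integral of $r$ has norm at most $C\mu^{-1/4}\delta$. The argument of Lemma~\ref{lem:det}(ii) then gives
\[
\sup_{I_T}\|w\|\le C\mu^{-1/4}\delta+Ce^{-\omega\sqrt T}.
\]

Test \eqref{eq:err} with $\varphi=(\delta_1\mathbf u,-\delta_2\vartheta)$, moving $\partial_t$ and $A_{\tLam}$ onto $\varphi$. This is justified by projecting onto finitely many eigenfunctions and passing to the limit with \eqref{eq:absorb}. We obtain
\[
\frac1T\int_{I_T}\langle r,\varphi\rangle\,dt\le C\delta\Big(\sup_{I_T}\|w\|+\mu E_T(\tLam)^{1/2}\Big).
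\]
On the other hand,
\[
\langle r,\varphi\rangle=\delta_1^2\int_\Omega\vartheta u_2+\delta_2^2|\nabla\vartheta|^2,\qquad
\frac12\frac d{dt}|\vartheta|^2+\kappa|\nabla\vartheta|^2=\int_\Omega\vartheta u_2 .
\]
So for large $T$ the average of $\langle r,\varphi\rangle$ is at least $c\,\Phi\delta^2$, with $c$ depending only on $\PP$. Combining these estimates,
\[
c\,\Phi\delta\le C\mu^{-1/4}\delta+Ce^{-\omega\sqrt T}+C\mu E_T(\tLam)^{1/2}.
\]
For $\mu\ge C(1+\Phi^{-4})$ the first term on the right can be absorbed. This gives (E) with $\alpha=\min\{1,c\,\Phi/\mu\}$, after decreasing $c$.

(b) The verification of (A1)--(A3) is the same, with $\operatorname{Re}\nu\ge\kappa_0$ on $\DD$. The force adds at most $\|f\|/\omega$ to $\rho$. Now take $r=-(\tilde\nu-\nu)\sA\mathbf u$ and $\varphi=-(\tilde\nu-\nu)\mathbf u$, so that $\langle r,\varphi\rangle=\delta^2|\nabla\mathbf u|^2$. Test \eqref{eq:NSE} with $\sA^{-1}f$ and average over $I_T$. By \eqref{eq:absorb},
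\[
\tfrac12|\sA^{-1/2}f|^2\le C\Big(\frac1T\int_{I_T}|\nabla\mathbf u|^2dt\Big)^{1/2}+\frac CT .
\]
For large $T$, the average of $|\nabla\mathbf u|^2$ is therefore bounded below by a positive constant depending only on $\PP$, $L$ and $f$. This constant takes the place of $\Phi$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For quadratic dissipative systems that satisfy (A1)--(A3) and whose parameters are identifiable in the sense of Theorem~\ref{thm:iff} or of (E), Gaussian measurement noise affects the speed of recovery but not its final accuracy. One construction applies to ordinary and partial differential equations, and it reaches parameters in equations that are never observed.

The results have three limitations. The resolution condition asks for more modes than the best theorems on state synchronization. The algorithm uses $O((\log T)^p)$ proxies per horizon and a global minimization, so it is expensive for large $p$, and we have not tested it numerically. Finally, the slow-rate lower bound of Theorem~\ref{thm:lower} uses a specially constructed system whose force is measured in noise. Whether the convection or Navier--Stokes equations, with an exactly known force and a fixed set of modes, admit an algebraic rate as $T\to\infty$ remains open.

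\end{document}
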